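# Sharp Capacity and Many-Spin Stability of Quantum Dimer Associative Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the storage capacity of the associative memory for singlet coverings introduced by Hu, Agarwal and Martin. For $N$ spins and any fixed interaction order $p\ge2$, stability under two-spin operations has a sharp threshold at $\kappa_pN^{2p-1}/\log N$ memories. The constant is explicit, with $\kappa_2=9/124$, and we obtain the limiting instability probability throughout the transition. We also find, up to constant factors, the capacity against spin-conserving deformations of $k$ dimers, for every $k$ from two to a fixed fraction of the system. It falls to order $N^{p-1}$ for extensive deformations. Beyond a load of that order, the ground state in the singlet sector is far from every stored memory.

## I. Introduction

An associative memory of Hopfield type [1] stores patterns as minima of an energy function, and its capacity depends on which perturbations these minima must withstand. For the classical pairwise network, a given pattern resists all single-spin flips up to a sharp threshold of $N/(2\log N)$ patterns [2]. Energy barriers against an extensive number of flips persist up to a load of order $N$. With $p$-spin couplings they persist up to a load of order $N^{p-1}$ [3], the scale familiar from dense associative memories [4].

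Quantum versions of the network usually keep the patterns unentangled; see [5,6] for recent examples. Hu, Agarwal and Martin [7] instead store coverings of $N$ spins by singlets, using a Hamiltonian that couples $p$ dimers at a time. For $p=2$ they show that a memory resists infinitesimal one- and two-spin rotations when the load is below a small multiple of $N^3/\log N$. They sketch the analogous bound $N^{2p-1}/\log N$ for larger $p$.

That analysis is a sufficient condition, with no sharp constant and no converse. It also does not treat perturbations of more than two spins. This leaves open whether the large capacity survives collective quantum deformations, and whether it governs the eigenstates.

In this work, we find the exact threshold and its critical window for every $p\ge2$. Below it, the memory resists all two-spin quantum channels and all rearrangements of a small fraction of its dimers (Theorem 1). We then prove matching upper and lower bounds on the capacity against deformations of $k$ dimers, including superpositions (Theorem 2). Finally, we show that the ground state is far from every memory already at a load of order $N^{p-1}$ (Theorem 3). The proofs are in the appendices.

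## II. Model and Method

### A. Quantum Dimer Associative Memory

Let $N=2n$. A *covering* $\nu$ is a perfect matching of $N$ spins-$\frac12$, and $\psi_\nu$ is the product of singlets on its $n$ dimers. Put $T_{ij}=-\boldsymbol\sigma_i\cdot\boldsymbol\sigma_j$, which equals $3$ on a singlet and $-1$ on a triplet. We store $K$ independent, uniformly random coverings. Up to a positive factor, the Hamiltonian $H_p^q$ of [7] is

$$H=-\sum_{\nu}X_\nu,\qquad X_\nu=[z^p]\prod_{(ij)\in\nu}(1+zT_{ij}),\tag{1}$$

where $[z^p]$ extracts a coefficient. We write $E_\alpha=\langle\psi_\alpha|H|\psi_\alpha\rangle$ for any covering $\alpha$.

Select one memory $\mu$, condition on it, and put $\psi=\psi_\mu$. Sums over $\nu\ne\mu$ run over the other $K-1$ samples. Define

$$D=\sum_{(ij)\in\mu}\frac{3-T_{ij}}4,\qquad s=\frac{3^pn^{p-1}}{(p-1)!}.\tag{2}$$

The operator $D$ counts the broken singlets of $\mu$, and $s$ is the energy scale of one broken singlet.

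Throughout, $p\ge2$ is fixed, $N$ is large, and $K\le N^A$ for an arbitrary fixed $A$. Positive constants $c,C$ may change from line to line and depend only on fixed parameters. "With high probability" means with probability tending to one as $N\to\infty$.

### B. Method

For a set $R$ of $k$ dimers of $\mu$, let $\mathcal H_R\cong(\mathbb C^2)^{\otimes2k}$ be the space of states in which every dimer of $\mu\setminus R$ is a singlet. We compress $H$ to $\mathcal H_R$ and split it into the signal from $\mu$, the mean of the other memories, and a centered crosstalk operator.

Two facts make this decomposition tractable. First, the compression obeys an exact loop formula, of the kind used in valence-bond calculations [8]. Second, averaging over a random memory restores permutation symmetry inside $R$. The matrix moment generating function of the crosstalk is therefore a scalar in each spin sector, and the Ahlswede–Winter argument [9] applies with accurate input.

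## III. Sharp Threshold for Local Stability

We call $\mu$ *stable* if every quantum channel on at most two spins that changes $\psi$ strictly raises its mean energy. The infinitesimal criterion of [7] concerns rotations $e^{-i\epsilon O}$ generated by Hermitian operators on at most two spins. It requires a vanishing first derivative and a positive second derivative of the energy, for every generator that moves the state.

Define

$$v_p=\sum_{q=0}^{p-1}[y^qz^q]\,(1-y)^{-3/2}(1-z)^{-3/2}(1-yz)^{-9/2},\tag{3}$$

$$\kappa_p=\frac{9^{p-1}}{4^p\,((p-1)!)^2\,v_p},\qquad K_c=\frac{\kappa_pN^{2p-1}}{\log N}=\frac{s^2n}{18v_p\log N}.\tag{4}$$

For example, $v_2=31/4$, $\kappa_2=9/124$ and $\kappa_3=81/8644$. Let $\bar\Phi$ be the upper tail of the standard normal distribution.

**Theorem 1.**

*(a) Uniformly in $K$, the probability that $\mu$ is not stable is*

$$p_{\rm unstable}=1-\exp\left[-n(n-1)\bar\Phi(x)\right]+o(1),\qquad x=\sqrt{4\kappa_pN^{2p-1}/K}.\tag{5}$$

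*The same formula holds for the infinitesimal criterion. In particular, for fixed $\varepsilon\in(0,1)$, it tends to $0$ if $K\le(1-\varepsilon)K_c$ and to $1$ if $K\ge(1+\varepsilon)K_c$.*

*(b) For each $\varepsilon\in(0,1)$ there is $\delta>0$ such that the following holds with high probability when $K\le(1-\varepsilon)K_c$. Every covering $\alpha$ that differs from $\mu$ in $k\le\delta n$ dimers satisfies $E_\alpha-E_\mu\ge\delta sk$.*

Equation (5) also gives the critical window. For fixed real $t$,

$$K=\frac{4\kappa_pN^{2p-1}}{4\log N-\log\log N+t}\quad\Longrightarrow\quad p_{\rm unstable}\to1-\exp\left(-\frac{e^{-t/2}}{8\sqrt{2\pi}}\right).$$

As observed in [7] for infinitesimal rotations, the decisive perturbations are the $n(n-1)$ *flips*, which re-pair the four spins of two dimers. A flip has signal about $2s$ and crosstalk variance about $18v_pK/n$. The number of unstable flips is asymptotically Poisson, as is the number of unstable bits in [2]. Related Gaussian calculations occur in planted matching and graph alignment [10,11] and for fields indexed by pairs [12].

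For $p=2$, the terms denoted $f$ and $g$ in [7], which can be dropped when estimating the order of the capacity, contribute to the leading variance. Omitting them would give $1/12$ in place of $9/124$. At $N=100$, the main term of (5) reaches $5\%$ at $K\approx0.017N^3$, close to the numerical fit $0.015N^3$ in [7].

## IV. Stability under Many-Spin Deformations

A *$k$-dimer deformation* of $\mu$ is any state supported on $\mathcal H_R$ for some $R$ with $|R|=k$. Both the region and the state may depend on all the stored memories. The output of any channel on $k$ spins is such a state.

Since $\psi$ need not be an eigenvector of the compressed Hamiltonian, the appropriate requirement is an energy barrier, as in [3] and in the theory of quantum metastability [13]. We call $\mu$ *$(k,\delta)$-stable* if every $k$-dimer deformation of total spin zero with $\langle D\rangle\ge\delta k$ has energy above $E_\mu$. Total spin zero is the sector containing the memories, and $H$ conserves it. Put

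$$u=k\log\frac{en}k,\qquad K_*(k)=\frac{n^{2p-1}}{k\,(1+k^2/n)^{p-1}\log(en/k)}.\tag{6}$$

**Theorem 2.** *Fix $0<\delta\le1/4$. There are $c,C>0$ such that the following hold for all $2\le k\le cn$.*

*(a) If $K\le cK_*(k)$, then with probability at least $1-e^{-u}$ every $k$-dimer deformation of total spin zero satisfies*

$$\langle H\rangle-E_\mu\ge s\left(\langle D\rangle-\delta k/2\right).\tag{7}$$

*If also $k\le c\sqrt n$, this holds without any restriction on the total spin.*

*(b) If $K\ge CK_*(k)$, then with probability at least $1-C/u$ some $k$-dimer deformation of total spin zero has $\langle D\rangle=(k-1)/2$ and*

$$\langle H\rangle-E_\mu\le-c\,sk\sqrt{K/K_*(k)}.\tag{8}$$

Since $u\ge\log n$ and $(k-1)/2\ge\delta k$, the capacity for $(k,\delta)$-stability is of order $K_*(k)$. For $p=2$ this is $N^3/(k\log N)$ when $k\le\sqrt N$, and $N^4/[k^3\log(N/k)]$ for larger $k$. For extensive deformations it is of order $N$.

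The formula has a simple interpretation. One random memory contributes an operator of variance at most of order $\theta(1+\theta)^{p-1}$, where $\theta=k^2/n$. The choice of a region and of a direction within it has entropy of order $u$. Balancing the resulting crosstalk against the signal $sk$ gives (6).

Theorems 1(b) and 2(b) hold simultaneously when $N^{p-1}\ll K\ll K_c$. In this range every nearby covering has higher energy than the memory, while a superposition of nearby coverings has lower energy.

## V. Mattis Overlap of the Ground State

The singlet Mattis overlap of [7] is $m_\mu=1-\langle D\rangle/n$, the mean singlet weight on the dimers of $\mu$.

**Theorem 3.** *There are $C,\delta_0>0$ such that the following holds with high probability when $K\ge CN^{p-1}$. Every lowest-energy state of $H$ in the sector of total spin zero has $m_\mu\le1-\delta_0$ for all $K$ memories.*

Reference [7] anticipates a ground-state retrieval transition at $K\propto N^3$ for $p=2$, but could not resolve this scaling numerically. For the Hamiltonian (1), Theorem 3 excludes overlaps tending to one already at $K=CN$. The numerics in [7] give the memories slightly random weights, whereas our theorem concerns equal weights.

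## VI. Discussion

The local capacity of the dimer memory is $(1+o(1))\kappa_pN^{2p-1}/\log N$, so the order obtained in [7] is optimal. Its excess over the classical scale $N^{p-1}$ shrinks as more spins are deformed coherently, and disappears for extensive deformations.

Our results concern energies and do not establish a retrieval dynamics. We have not found the constants in Theorem 2, nor proved that the ground state retrieves a memory when $K\ll N^{p-1}$.

## Appendix A: Signal and Crosstalk in a Region

### 1. Loop Formula

Fix $R\subset\mu$ with $|R|=k$, and put

$$\theta=k^2/n,\qquad w=\theta(1+\theta)^{p-1}.$$

For $k\ge2$ we have $K_*(k)=k^2n^{2p-2}/(wu)$.

The multigraph $\nu\cup(\mu\setminus R)$ consists of loops and of $k$ paths whose endpoints pair up the spins of $R$. The *length* $\ell$ of a component is its number of $\nu$-edges. A component is *short* if $\ell\le p$. For a path $\pi$, let $T_\pi$ be the operator $T$ on its endpoints. The compression of $\prod_{(ij)\in\nu}(1+zT_{ij})$ to $\mathcal H_R$ is

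$$\prod_{\rm loops}(1+3z^{\ell})\prod_{{\rm paths}\ \pi}(1+z^{\ell(\pi)}T_\pi).\tag{A1}$$

To see this, recall that a singlet has $\langle\sigma_i^\tau\rangle=0$ and $\langle\sigma_i^\tau\sigma_j^{\tau'}\rangle=-\delta_{\tau\tau'}$. A set of $\nu$-edges therefore contributes only if it is a union of components, and the Pauli index must be constant along each component. A loop gives $3(-1)^{2\ell}=3$. A path with endpoints $i,j$ gives $(-1)^{2\ell-1}\boldsymbol\sigma_i\cdot\boldsymbol\sigma_j=T_{ij}$.

Let $B_q=[z^q]\prod_{\rm loops}(1+3z^\ell)$, with $B_q=0$ for $q<0$. The compression of $X_\nu$ is $B_p+Y_\nu$, where

$$Y_\nu=\sum_{\mathcal P\ne\emptyset}B_{p-\ell(\mathcal P)}\prod_{\pi\in\mathcal P}T_\pi.\tag{A2}$$

Here $\mathcal P$ runs over sets of paths and $\ell(\mathcal P)$ is their total length.

Let $a$ and $b$ be the numbers of short paths and short loops. Then $0\le B_q\le C(1+b)^q$ for $0\le q\le p$. A given set of $j$ disjoint edges lies in $\nu$ with probability

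$$\prod_{i=1}^j(N-2i+1)^{-1}\le\frac{(n-j)!}{n!}\le(e/n)^j.$$

There are at most $4k^2N^{\ell-1}$ possible paths and $N^\ell$ possible loops of length $\ell$. Hence, for all $i,j\ge0$,

$$\mathbb E\binom ai\binom bj\le\frac{(C\theta)^iC^j}{i!\,j!}.\tag{A3}$$

Expanding in binomial coefficients gives

$$\mathbb E[a^re^b]\le C_r\theta(1+\theta)^{r-1}\quad(r\ge1),\qquad \mathbb E[ae^{a+b}]\le C\theta\quad(\theta\le1).\tag{A4}$$

Noninteger $r$ follows from the neighboring integers by Hölder's inequality.

### 2. Decomposition of the Hamiltonian

We have $X_\mu=h(D)$, where $h(d)=[z^p](1+3z)^{n-d}(1-z)^d$. Summing the identity $h(d)-h(d+1)=4[z^{p-1}](1+3z)^{n-d-1}(1-z)^d$ yields

$$h(0)-h(d)=\tfrac43sd\,[1+O(d/n)].\tag{A5}$$

For $d\le cn$ this lies between $sd$ and $2sd$.

By Schur–Weyl duality, an operator commuting with all spin permutations and global rotations is a function of the total spin $S$. Thus $\mathbb EX_\nu=g(S)$ for some function $g$. The law of $Y_\nu$ is invariant under permutations of the spins of $R$, so the expectation of any function of $Y_\nu$ is also scalar in each spin sector of $\mathcal H_R$.

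Put $V_R=\sum_{\nu\ne\mu}(Y_\nu-\mathbb EY_\nu)$. The compression of $H$ is

$$H_R=E_\mu+[h(0)-h(D)]+(K-1)[g(0)-g(S)]-V_R+\langle\psi|V_R|\psi\rangle.\tag{A6}$$

The mean term penalizes small nonzero spin:

$$g(0)-g(S)\ge cS^2/n\qquad(0\le S\le c\sqrt n).\tag{A7}$$

To prove this, take a region of $S\ge1$ dimers. Compare $\psi$ with the state of total spin $S$ in which all spins of that region point up. Every term of (A2) has nonnegative expectation in $\psi$, by the loop rule. In the polarized state every $T_\pi$ equals $-1$. Therefore

$$g(0)-g(S)\ge\mathbb E\,\#\{\pi:\ell(\pi)=p\}-C\sum_{i=2}^p\mathbb E\left[\binom ai(1+b)^p\right].$$

There are at least $cS^2N^{p-1}$ possible paths of length $p$, each present with probability at least $N^{-p}$. By (A3), the right side is at least $cS^2/n-C(S^2/n)^2$, which proves (A7).

### 3. Exponential Moments

**Lemma 1.** *There is $\eta>0$ such that, for $2\le k\le n$, $0\le\lambda\le\eta/(kn^{p-2})$ and $r\in\{2,3\}$,*

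$$\mathbb E\left[|Y_\nu|^re^{\lambda|Y_\nu|}\right]\le Cw(1+\theta)^{(r-2)p/2}\tag{A8}$$

*on the spin-zero subspace of $\mathcal H_R$. For every deterministic Hermitian $M$ on that subspace,*

$$\mathbb E\operatorname{tr}e^{M\pm\lambda V_R}\le e^{CKw\lambda^2}\operatorname{tr}e^M.\tag{A9}$$

*If $\theta\le1$, both statements hold on all of $\mathcal H_R$.*

*Proof.* Write $Y=Y_\nu$. It vanishes if $a=0$, so we assume $a\ge1$ in pointwise estimates. Note that $a\le k$ and $a+b\le n$.

Suppose first that $\theta\le1$. By (A2), $\|Y\|\le Ca(a+b)^{p-1}$, so $\lambda\|Y\|\le(a+b)/2$ for small $\eta$. Then $\|Y\|^re^{\lambda\|Y\|}\le Cae^{a+b}$, and (A4) gives (A8) on the whole space.

For general $\theta$, the left side of (A8) is scalar on the spin-zero subspace. It suffices to bound its normalized trace there. Fix $\nu$. The $k$ operators $T_\pi$ commute. Under the normalized trace on all of $\mathcal H_R$, they are independent centered variables, equal to $3$ or $-1$ with probabilities $1/4$ and $3/4$. Call this law $P_0$.

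A joint eigenspace with $d$ triplets has dimension $3^d$. By the character formula, its spin-zero part has dimension

$$\frac1\pi\int_0^\pi(1+2\cos t)^d(1-\cos t)\,dt\le C3^d(d+1)^{-3/2}.$$

The whole spin-zero subspace has dimension $\binom{2k}k/(k+1)\ge c4^kk^{-3/2}$. The law induced by its normalized trace thus has density at most $C[k/(d+1)]^{3/2}$ relative to $P_0$. Since $d$ is binomial with parameters $(k,3/4)$, this density is bounded in $L^2(P_0)$.

Put

$$U=\sqrt a+\sum_{\ell=1}^p\Big|\sum_{\pi:\,\ell(\pi)=\ell}T_\pi\Big|\le4k,\qquad Q=U^2/a\ge1.$$

Hoeffding's inequality gives $\mathbb E_{P_0}e^{cQ}\le C$. For the paths of a given short length, the $j$th power sum of the $T_\pi$ is at most $(3U)^j$ in absolute value. By Newton's identities, their $j$th elementary symmetric polynomial is $O(U^j)$ for $j\le p$. Hence $|Y|\le CU(U+b)^{p-1}$, and so

$$|Y|\le Ca^{p/2}(Q+b)^p,\qquad \lambda|Y|\le C\lambda\,(k^{p-1}Q+kn^{p-2}b)\le C\eta(Q+b).$$

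For small $\eta$, Cauchy–Schwarz now bounds the normalized spin-zero trace of $|Y|^re^{\lambda|Y|}$ by $Ca^{rp/2}e^b$. Equation (A4) gives (A8).

In each spin sector under consideration, $\mathbb EY$ is a scalar, and $\mathbb Ee^{\pm\lambda Y}\le1\pm\lambda\mathbb EY+Cw\lambda^2$. Thus $\mathbb Ee^{\pm\lambda(Y-\mathbb EY)}\le e^{Cw\lambda^2}$. Applying the Golden–Thompson inequality $\operatorname{tr}e^{M+M'}\le\operatorname{tr}(e^Me^{M'})$ to one independent summand at a time, as in [9], proves (A9). ∎

Taking $M=0$ gives, on the same spaces and for the same $\lambda$,

$$\Pr(\|V_R\|\ge t)\le2\cdot4^k\exp(-\lambda t+CKw\lambda^2).\tag{A10}$$

## Appendix B: Local Stability and the Sharp Threshold

### 1. Reduction of Two-Spin Channels to Flips

**Lemma 2.** *With high probability, stability and the infinitesimal criterion are both equivalent to the condition that $E_\alpha>E_\mu$ for every flip $\alpha$ of $\mu$.*

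*Proof.* Use (A10) with $k=2$, $\lambda=\min\{\eta/(2n^{p-2}),\sqrt{n\log n/K}\}$ and $t=C\lambda^{-1}\log n$. With high probability, all regions of two dimers satisfy

$$\|V_R\|\le C\left(\sqrt{K\log n/n}+n^{p-2}\log n\right)=o(s+K/n).\tag{B1}$$

We work on this event.

Let $R=\{(12),(34)\}$, and consider a channel on spins $1,3$. It preserves the expectation $\langle T_{24}\rangle=0$. Its output therefore has the same energy under $H_R$ as under $H'=H_R+\gamma T_{24}$, for any real $\gamma$.

The spin-zero subspace has a real orthonormal basis $\psi,\chi$, and $H_R$ is real. Since $T_{24}^2=3+2T_{24}$, we have $|\langle\chi|T_{24}|\psi\rangle|=\sqrt3$. Choose $\gamma$ so that $\langle\chi|H'|\psi\rangle=0$. By (A6), $|\gamma|\le\|V_R\|$. Now $\psi$ and $\chi$ are eigenvectors of $H'$, with eigenvalues $E_\mu$ and, say, $E'$.

Swapping spins $1,3$ produces a flip $\alpha$ with $|\langle\psi|\psi_\alpha\rangle|^2=1/4$. Consequently

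$$E_\alpha-E_\mu=\tfrac34(E'-E_\mu).$$

In the sectors of nonzero spin we have $D\ge1$. There, (A5)–(A7) and (B1) give

$$H'-E_\mu\ge s+c(K-1)/n-C\|V_R\|>0.$$

If $E_\alpha>E_\mu$, then $\psi$ is the unique ground state of $H'$, and both criteria hold on spins $1,3$. If $E_\alpha\le E_\mu$, the swap violates stability. It also violates the infinitesimal criterion, because $e^{-i\epsilon\,{\rm SWAP}}$ changes the energy by $(E_\alpha-E_\mu)\sin^2\epsilon$.

Finally, an operation within one dimer reaches only $\psi$ and states of spin one. The operator $H_R$ does not couple these sectors, and the last estimate with $\gamma=0$ puts the spin-one states above $E_\mu$. ∎

### 2. Variance of the Crosstalk

For a fixed covering $\alpha$, put $F_\alpha(\nu)=\langle\psi_\alpha|X_\nu|\psi_\alpha\rangle$. Its mean is $g(0)$. By (A1), it is the sum of $3^{|\mathcal A|}$ over all sets $\mathcal A$ of loops of $\alpha\cup\nu$ with total length $p$.

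**Lemma 3.** *If $\alpha$ and $\alpha'$ differ in $k\le n/2$ dimers, then*

$$\mathbb E(F_\alpha-F_{\alpha'})^2=\frac{9v_pk}n\,[1+O(k/n)].\tag{B2}$$

*Proof.* Call a dimer *changed* if it lies in exactly one of the two coverings. Sets of loops that avoid the changed dimers cancel in the difference. Hence $F_\alpha-F_{\alpha'}=U_\alpha-U_{\alpha'}$, where each $U$ retains only the sets that meet a changed dimer.

Expand $\mathbb EU_\alpha^2$ over pairs $(\mathcal A,\mathcal B)$ of sets of possible loops. Their union must consist of disjoint loops. If its total length is $j\le2p$, it covers $j$ dimers of $\alpha$ and occurs with probability $N^{-j}[1+O(1/N)]$. There are $O(k^2N^{j-2})$ pairs covering at least two changed dimers, and these contribute $O(k^2/N^2)$.

In every other pair, a single changed dimer lies on a loop common to $\mathcal A$ and $\mathcal B$. This loop has weight $9$. If its length is $\ell$, it can be chosen in $kN^{\ell-1}[1+O(k/N)]$ ways. A further loop of length $m$ can be chosen in $[N^m/(2m)][1+O(k/N)]$ ways, and it belongs to $\mathcal A$ only, to $\mathcal B$ only, or to both. Up to a factor $1+O(k/N)$, the exponential formula gives

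$$\mathbb EU_\alpha^2=\frac{9k}N\sum_{\ell=1}^p[y^{p-\ell}z^{p-\ell}]\exp\sum_{m\ge1}\frac{3y^m+3z^m+9(yz)^m}{2m}=\frac{9v_pk}N.$$

The same holds for $\alpha'$.

For a term of $\mathbb EU_\alpha U_{\alpha'}$, suppose the required $\nu$-edges number $j$ and cover $t$ spins of changed dimers. The other covered spins form $j-t/2$ common dimers, so $t$ is even. The $t$ spins are a union of changed dimers, at least one from each covering, so $t\ge4$. They induce a subgraph of $\alpha\cup\alpha'$ with at most $t/2$ components, and can therefore be chosen in $O(k^{t/2})$ ways. Such terms contribute $O(k^{t/2}N^{j-t/2}N^{-j})=O(k^2/N^2)$. Adding the contributions proves (B2). ∎

### 3. Stability under Extensive Rearrangements

We prove Theorem 1(b). Let $\alpha$ differ from $\mu$ in $2\le k\le\delta n$ dimers, and put $x_\alpha=F_\mu-F_\alpha$. The state $\psi_\alpha$ is supported on $D\le k$ and has $\langle D\rangle=3k/4$. By (A5),

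$$E_\alpha-E_\mu=sk[1+O(k/n)]+\sum_{\nu\ne\mu}x_\alpha(\nu).\tag{B3}$$

Let $j\le2n$ be the total number of short loops in $\mu\cup\nu$ and in $\alpha\cup\nu$. At most $2k$ of them meet a changed dimer. Together with (A3) for an empty region, this gives

$$|x_\alpha|\le C\min(j,2k)\,j^{p-1},\qquad \Pr(j\ge t)\le C^tt^{-t/2}\quad(t\ge1).\tag{B4}$$

Take $\lambda=2s^{-1}\log N$. Then $2\lambda|x_\alpha|\le Cj\min(j,2k)\log n/n$. This is at most $j$ if $j\le\sqrt n$. Otherwise it is at most $\frac14j\log j$, provided $\delta$ is small. Hence $\mathbb E[x_\alpha^4e^{2\lambda|x_\alpha|}]\le C$. By Cauchy–Schwarz and (B2),

$$\lambda\,\mathbb E\left[|x_\alpha|^3e^{\lambda|x_\alpha|}\right]\le C\lambda\sqrt{k/n}=o(k/n).$$

Since $\mathbb Ex_\alpha=0$ and $K\le(1-\varepsilon)K_c$, Taylor's formula and (4) yield

$$(K-1)\log\mathbb Ee^{-\lambda x_\alpha}\le[1-\varepsilon+O(\delta)+o(1)]\,k\log N.$$

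Markov's inequality and (B3) now give, for small $\delta$,

$$\Pr(E_\alpha-E_\mu<\delta sk)\le N^{-(1+\varepsilon/2)k}.$$

There are at most $\binom nk(2k-1)!!\le N^k$ such coverings. The sum of these bounds over all $\alpha$ and all $k\ge2$ tends to zero. ∎

### 4. Poisson Limit

We prove Theorem 1(a). For $K<n^2$ it follows from part (b) and Lemma 2, so assume $K\ge n^2$. For each flip $\alpha$ set

$$\xi_\alpha=-(18v_pK/n)^{-1/2}\sum_{\nu\ne\mu}x_\alpha(\nu).$$

By (B3) and (4), $E_\alpha\le E_\mu$ exactly when $\xi_\alpha\ge x'$, where $x'=x[1+O(1/n)]$ does not depend on $\alpha$.

Two distinct flips that act on two, one or no common dimers differ from each other in two, three or four dimers, respectively. By (B2) and polarization, their covariances are $1/2$, $1/4$ and $0$, and the variances are $1$, all up to $O(1/n)$.

We use Zaitsev's theorem [16]. Let $Z$ be a sum of independent centered vectors in $\mathbb R^r$, each of norm at most $\tau$, and let $G$ be a centered Gaussian vector with the same covariance. For every Borel set $\mathcal B$ and its $\epsilon$-neighborhood $\mathcal B^\epsilon$,

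$$\Pr(Z\in\mathcal B)\le\Pr(G\in\mathcal B^\epsilon)+C_re^{-c_r\epsilon/\tau},$$

and the same holds with $Z$ and $G$ exchanged.

For a fixed number of flips, truncate each $x_\alpha$ at $C(\log n)^p$ and recenter it. By (B4), $|x_\alpha|\le Cn^p$ and $K\le N^A$, the probability of any truncation and the changes in means and covariances are smaller than every power of $1/n$. We can then take $\tau=C(\log n)^p/\sqrt n$ and $\epsilon=n^{-1/4}$. Thus joint tails of the $\xi_\alpha$ agree with Gaussian tails, up to a threshold shift $O(n^{-1/4})$ and an error smaller than every power of $1/n$.

Choose a level $y$ with $n(n-1)\bar\Phi(y)\to\Lambda\in(0,\infty)$, so that $y^2\sim4\log n$. Call a flip *high* if $\xi_\alpha\ge y$. Let $W$ count the high flips, and let $W_r$ count ordered $r$-tuples of high flips on pairwise disjoint dimers, with $W_0=1$. A Gaussian density with covariance $I+O(1/n)$ is $1+o(1)$ times the standard density on the ball of radius $\log n$, and its mass outside is negligible. Therefore $\mathbb EW_r\to\Lambda^r$.

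View flips as edges of a multigraph on the dimers. Let $\mathcal E$ be the event that no two high flips meet. Outside $\mathcal E$, any tuple counted by $W_r$ can be extended. Either a further high flip meets the tuple, or there are two meeting high flips disjoint from it. The extended configuration consists of isolated edges and one of the last three clusters in this table.

| Cluster | Dimers | Edges $j$ | Limiting variance $\varsigma^2$ of the sum | $2j^2/\varsigma^2$ |
|---|---|---|---|---|
| isolated edge | 2 | 1 | 1 | 2 |
| double edge | 2 | 2 | 3 | 8/3 |
| two-edge path | 3 | 2 | 5/2 | 16/5 |
| three-edge path | 4 | 3 | 4 | 9/2 |

Apply the Gaussian tail bound to the linear combination that gives weight $j/\varsigma^2$ to each edge of a cluster. All edges of the configuration are high with probability at most $n^{-\sum2j^2/\varsigma^2+o(1)}$, where the sum runs over clusters. For the last three clusters, the final column exceeds the number of dimers. Summing over placements gives $\mathbb E[W_r\mathbf 1_{\mathcal E^c}]\to0$ for every $r\ge0$.

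It follows that $\Pr(\mathcal E)\to1$ and that the factorial moments of $W\mathbf 1_{\mathcal E}$ tend to $\Lambda^r$. Hence $\Pr(W=0)\to e^{-\Lambda}$.

Finally, pass to a subsequence along which $n(n-1)\bar\Phi(x)$ converges in $[0,\infty]$. Replacing $x$ by $x'$ does not change this limit. A limit in $(0,\infty)$ is covered by taking $y=x'$, and the limits $0$ and $\infty$ follow by monotonicity of $W$ in $y$. Lemma 2 then gives (5). ∎

## Appendix C: Capacity under Many-Spin Deformations

### 1. Stability below $K_*$

Apply (A10) with $t=\delta sk/4$ and $\lambda=5u/t$. This is allowed for $k\le cn$, because $\lambda kn^{p-2}\le Cu/(\delta n)$. Moreover, $CKw\lambda^2\le C'uK/(\delta^2K_*)\le u$ when $K\le cK_*$.

There are at most $e^u$ regions, and $2\cdot4^k\le e^{2u}$. With probability at least $1-e^{-u}$, every region therefore has $\|V_R\|\le t$ on its spin-zero subspace. Equations (A5) and (A6) give (7).

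If $k\le c\sqrt n$, the norm bound holds on all of $\mathcal H_R$. Since $S\le k$ there, the mean term in (A6) is nonnegative by (A7). This proves Theorem 2(a). ∎

### 2. A Family of Trial States

Mark one spin in each dimer of $\mu$. In a region $R$, couple the $k$ marked spins to spin $k/2$, do the same for their partners, and combine the two groups into a singlet. This defines $\phi_R\in\mathcal H_R$, a state of Lieb–Mattis type [14].

In $\phi_R$, $T_{ij}=-1$ between marked spins of $R$, while $\langle T_{ij}\rangle=(k+2)/k$ between a marked and an unmarked spin of $R$. Thus $\langle D\rangle=(k-1)/2$. Put

$$f_R(\nu)=\langle\phi_R|X_\nu|\phi_R\rangle-\langle\psi|X_\nu|\psi\rangle.$$

Both states have spin zero, so $\mathbb Ef_R=0$. By (A5),

$$\langle\phi_R|H|\phi_R\rangle-E_\mu\le sk-Z_R,\qquad Z_R=\sum_{\nu\ne\mu}f_R(\nu).\tag{C1}$$

We may replace $X_\nu$ by $Y_\nu$ in $f_R$. Jensen's inequality and (A8) then give, for $r\in\{2,3\}$ and $0\le4\beta\le\eta/(kn^{p-2})$,

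$$\mathbb E\left[|f_R|^re^{2\beta|f_R|}\right]\le Cw(1+\theta)^{(r-2)p/2}.\tag{C2}$$

The fraction of regions sharing at least $k/2$ dimers with a given region is at most $2^k(k/n)^{k/2}$. For $k\le cn$, greedy selection therefore gives a family $\mathcal R$ with $e^{u/4}\le|\mathcal R|\le e^u$ whose distinct members satisfy $|R\setminus R'|>k/2$.

**Lemma 4.** *Distinct $R,R'\in\mathcal R$ satisfy $\mathbb E(f_R-f_{R'})^2\ge cw$.*

*Proof.* Order the spins uniformly at random and cut the list into quadruples $(\mathsf a_i,\mathsf b_i,\mathsf c_i,\mathsf d_i)$. If two spins remain, pair them. In each quadruple, use an independent fair sign to choose between $(\mathsf a_i\mathsf b_i)(\mathsf c_i\mathsf d_i)$ and $(\mathsf a_i\mathsf c_i)(\mathsf b_i\mathsf d_i)$. The resulting covering $\nu$ is uniform.

Given the ordering, $X_\nu$ is a multilinear polynomial in the signs. The coefficient of the product of the first $p$ signs is $2^{-p}\Gamma$, where

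$$\Gamma=\prod_{i=1}^p\left(T_{\mathsf a_i\mathsf b_i}+T_{\mathsf c_i\mathsf d_i}-T_{\mathsf a_i\mathsf c_i}-T_{\mathsf b_i\mathsf d_i}\right).$$

Parseval's identity and exchangeability of the quadruples give

$$\mathbb E(f_R-f_{R'})^2\ge cn^p\,\mathbb E\left(\langle\Gamma\rangle_{\phi_R}-\langle\Gamma\rangle_{\phi_{R'}}\right)^2.\tag{C3}$$

Take $r=1$ if $\theta\le1$ and $r=p$ otherwise. In both cases $|R\setminus R'|\ge2r$. Consider the event that:

- for $i\le r$, both $\mathsf a_i$ and $\mathsf b_i$ are marked spins of $R\setminus R'$;
- for $r<i\le p$, the pair $(\mathsf a_i\mathsf b_i)$ is a dimer of $\mu$ outside $R\cup R'$;
- the spins $\mathsf c_i,\mathsf d_i$ with $i\le p$ lie in $2p$ further distinct dimers outside $R\cup R'$.

Its probability is at least $c(k/n)^{2r}n^{r-p}$. On this event, a term of $\Gamma$ containing some $\mathsf c_i$ or $\mathsf d_i$ acts on only one spin of an intact singlet, so it has zero expectation in both states. The remaining term $\prod_iT_{\mathsf a_i\mathsf b_i}$ has expectation $(-1)^r3^{p-r}$ in $\phi_R$. It has expectation zero in $\phi_{R'}$, where the dimer containing $\mathsf a_1$ is intact. The right side of (C3) is thus at least $c\theta^r\ge c'w$. ∎

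### 3. Instability above $K_*$

Assume $K\ge CK_*$ with $C$ large, and put

$$L=\sqrt{Kwu}=kn^{p-1}\sqrt{K/K_*}.$$

Let $(G_R)_{R\in\mathcal R}$ be centered Gaussian with the covariance of $(Z_R)$. Sudakov's inequality [17] states that $m$ centered jointly Gaussian variables with pairwise $L^2$ distances at least $\varsigma$ have expected maximum at least $c\varsigma\sqrt{\log m}$. By Lemma 4, there is a constant $c_1>0$ with $\mathbb E\max_RG_R\ge c_1L$.

We transfer this bound by Lindeberg replacement in a smooth maximum, following the method of [15]. Define

$$\Xi(\zeta)=\beta^{-1}\log\sum_{R\in\mathcal R}e^{\beta\zeta_R},\qquad\beta=\frac{4u}{c_1L}.$$

Then $0\le\Xi(\zeta)-\max_R\zeta_R\le c_1L/4$. Since $u\le n$, this $\beta$ is allowed in (C2) when $K/K_*$ is large.

Write $\langle\cdot\rangle_t$ for the average over $R$ with weights proportional to $e^{\beta(\zeta_R+tf_R)}$. For $0\le t\le1$,

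$$\langle|f|^r\rangle_t\le\langle|f|^re^{\beta|f|}\rangle_0\,\langle e^{\beta|f|}\rangle_0\le\langle|f|^re^{2\beta|f|}\rangle_0.\tag{C4}$$

The first step applies Jensen's inequality to the normalizing factor. The second uses that increasing functions of $|f|$ are positively correlated. The first derivative of $\Xi(\zeta+tf)$ in $t$ is $\langle f\rangle_t$, and the third is at most $8\beta^2\langle|f|^3\rangle_t$ in absolute value.

A centered Gaussian vector with the covariance of $(f_R)$ also satisfies (C2). Indeed, its variances are $O(w)$, with $w\le(1+\theta)^p$ and $\beta\sqrt w\le C\beta kn^{p-2}\le C$.

Replace the $K-1$ summands of $Z$ one at a time by such Gaussian vectors, taking $\zeta$ to be the sum of the other summands. The weights in $\langle\cdot\rangle_0$ are independent of the summand being replaced. The Taylor terms through second order have equal expectations, so (C2) and (C4) give

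$$|\mathbb E\Xi(Z)-\mathbb E\Xi(G)|\le CK\beta^2w(1+\theta)^{p/2}\le Cu(1+\theta)^{p/2}\le Ckn^{p-1}.$$

The last step uses $(1+k^2/n)^{p/2}\log(en/k)\le Cn^{p/2}$ and $p\ge2$. For large $K/K_*$, the error is at most $c_1L/4$.

The Efron–Stein inequality [17] bounds $\operatorname{Var}\Xi(Z)$ by the sum of the mean squared changes caused by deleting one summand. By (C2) and (C4) with $r=2$, this sum is at most $CKw=CL^2/u$. Chebyshev's inequality gives $\Xi(Z)\ge c_1L/2$ with probability at least $1-C/u$. On this event $\max_RZ_R\ge c_1L/4$.

Finally, $sk\le c_1L/8$ for large $K/K_*$. Equation (C1) now proves Theorem 2(b). ∎

## Appendix D: Mattis Overlap at Large Load

We prove Theorem 3, working in the sector of total spin zero. Put $L=\sqrt{Kn^{p+1}}$ and $\widetilde H=H+(K-1)g(0)$. For the region $R=\mu$ we have $Y_\nu=X_\nu$ and $w\le Cn^p$, and

$$\widetilde H=-X_\mu-V_\mu.$$

We first bound the ground-state energy. By (A3), $\mathbb EF_\mu^2\le C$, so the centered variable $\langle\psi|V_\mu|\psi\rangle$ has variance $O(K)$. Since $h(0)>0$, it follows that $\langle\psi|\widetilde H|\psi\rangle\le o(L)$ with high probability. Apply Theorem 2(b) with $k=\lfloor cn\rfloor$, for which $K_*$ is of order $n^{p-1}$. For a constant $c_2>0$, with high probability,

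$$\min\operatorname{spec}\widetilde H\le-c_2L.\tag{D1}$$

Next we bound the energy of states near a memory. Fix a small $\epsilon\in(0,1)$, and set

$$\lambda=\epsilon n/L,\qquad\gamma=\log(3/\epsilon^2),\qquad\delta_0=\epsilon^2/\gamma.$$

Lemma 1 applies when $K\ge Cn^{p-1}$. Equation (A9) with $M=-\gamma D$ gives

$$\mathbb E\operatorname{tr}e^{\lambda V_\mu-\gamma D}\le e^{C\epsilon^2n}(1+3e^{-\gamma})^n\le e^{C'\epsilon^2n}.$$

By Markov's inequality, $\lambda V_\mu-\gamma D\le(C'+1)\epsilon^2n$ except with probability $e^{-\epsilon^2n}$. Since $K\le N^A$, this holds with high probability for all memories at once, each with its own operator $D$.

On that event, a state with $m_\mu>1-\delta_0$ for some $\mu$ has $\langle V_\mu\rangle\le(C'+2)\epsilon L$. Since $\|X_\mu\|\le(3n)^p$, its energy satisfies

$$\langle\widetilde H\rangle\ge-(3n)^p-(C'+2)\epsilon L.$$

Choose $\epsilon$ so that $(C'+2)\epsilon<c_2/2$. Then take $K/n^{p-1}$ large enough that $(3n)^p<c_2L/2$. The energy exceeds $-c_2L$, so by (D1) the state is not a ground state. ∎
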